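\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Sp}{\mathbb{S}^{d-1}_+}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}

\title{What $k$-means clustering of extremes measures\\ on the unit simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster centers of extremal observations are commonly read as groups of variables that are almost asymptotically independent, and their number is read off an elbow plot. We justify both readings for ordinary, rather than spherical, $k$-means with Pareto margins and the $\ell_1$-norm. For every spectral measure, every dimension $d$ and every $k\le d$, the height of the rescaled elbow plot above a straight line lies between one quarter and twice the least total tail dependence of a partition of the variables into $k$ groups. A globally optimal clustering yields a partition within a factor $8$ of the best one. No block or factor structure is assumed. A pronounced elbow is equivalent, up to constants, to the presence of nearly independent and internally cohesive groups. If in addition each member of a group is only weakly tied to the outside, all events dominated by one group are classified exactly. For i.i.d.\ data, a rank-based version satisfies an oracle inequality with a threshold bias and a remainder of order $k\log(d)/l$, where $l\gtrsim\log d$ is the effective number of exceedances per variable. This remainder is minimax optimal for $2\le k\le\sqrt d$ and large $d$.
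\end{abstract}

\section{Introduction}\label{Sec:intro}

A first step in the analysis of the joint extremes of many variables is to ask how the variables fall into groups that can be studied more or less separately. Real data rarely split exactly: industry sectors share market crashes, and river basins share storms. The relevant question is therefore a quantitative one. How small can the extremal dependence between $k$ groups be made, and which groups achieve this?

Several unsupervised methods address the structure of multivariate extremes, among them thresholding of angles in \citet{Goix17} and decompositions of a matrix of second moments in \citet{Cooley19}; see \citet{Engelke21} for a review. Clustering of extremal angles was proposed by \citet{Chautru15}. \citet{JW20} prove that the empirical cluster centers are consistent for any norm and any continuous dissimilarity, provided the theoretical centers are unique. In their data examples they apply spherical $k$-means and take small entries of the centers as graded evidence of asymptotic independence. They choose $k$ from an elbow plot and point out that this choice lacks a theoretical criterion. Consistency leaves open what the centers and the plot say about dependence.

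Later guarantees rest on structural assumptions. \citet{FI23} assume $k$ disjoint groups that are exactly asymptotically independent. They show that spherical $k$-means finds them if their sizes are as equal as possible and may fail otherwise, and that a variant based on principal components succeeds under an eigenvalue condition. For exactly independent groups, \citet{Boulin23} obtain recovery in growing dimension, and under serial dependence, when every pair of variables within a group is detectably dependent. For factor models, \citet{Avella24} study spectral clustering, \citet{Deng24} select the number of atoms of a discrete spectral measure, and \citet{BB26} treat latent linear factors. To our knowledge, no result relates the clusters, or the elbow plot, to the degree of asymptotic independence in a general spectral measure.

The purpose of this paper is to establish such a relation. We stay within the framework of \citet{JW20}, but take the $\ell_1$-norm and the squared Euclidean distance. Let $W_k$ be the optimal $k$-means cost. For a set $I$ of variables, let $\chi(I)$ be the limiting probability that the sum of the standardized variables outside $I$ is extreme, given that the sum inside $I$ is. Our main result, Theorem~\ref{Th:main}, states that for every spectral measure with standardized margins and every $k\le d$,
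\[
\frac14\,\min_{I_1,\dots,I_k}\sum_{i=1}^k\chi(I_i)\;\le\; k-1-d\,(W_1-W_k)\;\le\;2\min_{I_1,\dots,I_k}\sum_{i=1}^k\chi(I_i),
\]
where the minimum is over all partitions of the variables into $k$ groups. Moreover, an explicit rule turns the optimal centers into a partition that attains the minimum up to a factor $8$.

This has two consequences. First, it explains what an elbow is. The middle term is much smaller at $K$ than at $K+1$ if and only if, up to constants, there are $K$ groups whose mutual dependence is small compared with their cohesion. The optimal centers are then approximately unique. Under an additional bound for each single variable, an optimal clustering classifies all events dominated by one group correctly, even if the faces carrying the spectral measure overlap slightly (Theorem~\ref{Th:elbow}). Second, these quantities and groups can be learned from the ranks of an i.i.d.\ sample. If the threshold bias is small, the number of exceedances per variable needs to grow only logarithmically with $d$, and we prove matching lower bounds for $2\le k\le\sqrt d$, $d\ge256$ (Theorems~\ref{Th:ranks} and~\ref{Th:lower}). Statements about optimal clusterings refer to global optima, and we make no claim about the cost of computing them.

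Some of our tools come from graph partitioning. The link between $k$-means and the normalized cuts of \citet{Shi00} is known, see \citet{Dhillon04}, and so is the idea of clustering rows and columns of a table together, see \citet{Govaert95} and \citet{Dhillon01}. What makes these ideas apply here is that the marginal standardization of extreme value theory supplies exactly the normalization they need.

Section~\ref{Sec:background} introduces the dependence coefficients and rewrites the $k$-means cost. Section~\ref{Sec:main} contains the main result, and Section~\ref{Sec:elbow} applies it to the choice of $k$ and to classification. Section~\ref{Sec:ranks} deals with estimation. We close with three max-linear examples in Section~\ref{Sec:examples}.

\section{Background}\label{Sec:background}

\subsection{Multivariate extreme value theory}\label{Sub:MEVT}

Let $d\ge2$ and $V=\{1,\dots,d\}$. For $\bx\in\mathbb R^d$ and $I\subset V$ we write $\bx(I)=\sum_{j\in I}x_j$, and $\one_I$ denotes the indicator vector of $I$. Let $\bX$ be a random vector with continuous marginal distribution functions $F_j$. Put $Y_j=1/(1-F_j(X_j))$ and $\bT=\bY/\|\bY\|_1$. We assume multivariate regular variation, that is, the weak convergence
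\begin{equation}\label{Eq:RV}
v\,P(\|\bY\|_1>v,\ \bT\in\cdot\,)\to H,\qquad v\to\infty,
\end{equation}
to a finite measure $H$ on the simplex $\Sp=\{\bw\in[0,1]^d:\bw(V)=1\}$. Since the $Y_j$ are standard Pareto,
\begin{equation}\label{Eq:standard}
\int w_j\,H(d\bw)=1,\qquad j\in V .
\end{equation}
The spectral measure is the probability measure $S=H/d$. Every measure satisfying \eqref{Eq:standard} arises in this way, see \citet{Beirlant04}, Chapter~8. Sections~\ref{Sec:main} and~\ref{Sec:elbow} use no property of $H$ other than \eqref{Eq:standard}.

We measure the dependence of a non-empty group $I$ on the remaining variables by the tail dependence coefficient of the aggregated risks,
\begin{equation}\label{Eq:chi}
\chi(I):=\lim_{v\to\infty}P\big(\bY(I^c)>v\,\big|\,\bY(I)>v\big)=\frac1{|I|}\int\min\{\bw(I),\bw(I^c)\}\,H(d\bw).
\end{equation}
It vanishes if and only if the variables in $I$ are asymptotically independent of those in $I^c$. For $k\le d$ let
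\[
\chi_k:=\min\Big\{\sum_{i=1}^k\chi(I_i):\ I_1,\dots,I_k\text{ is a partition of $V$ into non-empty sets}\Big\}.
\]

A bilinear version of \eqref{Eq:chi} is easier to work with. Define the matrix $\Gamma=\int\bw\bw^\top H(d\bw)$ and put
\[
\Gamma(I,J):=\sum_{j\in I,\,j'\in J}\Gamma_{jj'},\qquad \partial I:=\Gamma(I,I^c),\qquad \varphi(I):=\frac{\partial I}{|I|}.
\]
The same notation for sums of entries will be used for other matrices. By \eqref{Eq:standard}, all row sums of $\Gamma$ are $1$. Since $\Gamma(\{j\},J)=\lim_{v\to\infty}E[\bT(J)\mid Y_j>v]$, the number $\varphi(I)$ is the expected share of an event that falls outside $I$, given that a randomly chosen variable in $I$ is extreme. As $\bw(I)+\bw(I^c)=1$,
\begin{equation}\label{Eq:phichi}
\chi(I)/2\le\varphi(I)\le\chi(I)\le1 .
\end{equation}
Note that $\partial$ is the cut function of a weighted graph. Hence $\partial(I\cup J)$, $\partial(I\setminus J)$ and $\partial(I\triangle J)$ are all at most $\partial I+\partial J$.

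\subsection{$k$-means on the simplex}

A \emph{$k$-clustering} is a partition $\cB=(B_1,\dots,B_k)$ of $\Sp$ into Borel sets, some of which may be empty. The cluster $B_i$ has weight $p_i=S(B_i)$ and, if $p_i>0$, center $\boldsymbol\mu_i=p_i^{-1}\int_{B_i}\bw\,S(d\bw)$. The cost of $\cB$ is
\[
W(\cB)=\sum_{i:\,p_i>0}\int_{B_i}\|\bw-\boldsymbol\mu_i\|_2^2\,S(d\bw).
\]
Its minimum over all $k$-clusterings is attained and equals
\[
W_k=\min_{A\subset\Sp,\,|A|\le k}\int\min_{\boldsymbol\mu\in A}\|\bw-\boldsymbol\mu\|_2^2\,S(d\bw).
\]
We call any minimizing clustering \emph{optimal}. The elbow plot is the graph of $k\mapsto W_k$.

The \emph{loadings} of a Borel set $B$ are the entries of $\ba(B):=\int_B\bw\,H(d\bw)$. They lie in $[0,1]$ and sum to $H(B)$. For a clustering we have $\ba(B_i)=d\,p_i\boldsymbol\mu_i$ and $\sum_i\ba(B_i)=\one_V$, so these vectors are the factors of a max-linear model with standard margins. Put
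\[
Q(B):=\langle\ba(B),\ba(B^c)\rangle=\sum_{j\in V}a_j(B)(1-a_j(B)),\qquad \delta(B):=\frac{Q(B)}{H(B)},
\]
with $\delta(B):=1$ if $H(B)=0$. We call $\delta(B)$ the \emph{deficit} of $B$. It is small if the loadings are close to $0$ or $1$. Finally, let
\[
\delta(\cB):=\sum_{i=1}^k\delta(B_i),\qquad \delta_k:=k-1-d\,(W_1-W_k).
\]

\begin{lemma}\label{Lem:cost}
Every $k$-clustering satisfies $d\,W(\cB)=\operatorname{tr}\Gamma-k+\delta(\cB)$. Consequently $\delta_k=\min_{\cB}\delta(\cB)$, and the optimal clusterings are those of minimal deficit. Furthermore, $\delta_1=0$ and $\delta_k\le\delta_{k+1}\le\delta_k+1$.
\end{lemma}

\begin{proof}
Expanding the squares gives $d\,W(\cB)=\operatorname{tr}\Gamma-\sum_{i:p_i>0}\|\ba(B_i)\|_2^2/H(B_i)$, and $\|\ba(B)\|_2^2=H(B)-Q(B)$. This proves the identity. In particular $d\,W_1=\operatorname{tr}\Gamma-1$, which gives the formula for $\delta_k$. Since $Q(B\cup B')\le Q(B)+Q(B')$, merging two clusters does not increase the deficit, so $\delta_k\le\delta_{k+1}$. The last inequality restates $W_{k+1}\le W_k$.
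\end{proof}

Thus the rescaled elbow plot $k\mapsto d\,W_k$ never falls below the line of slope $-1$ through its first point, and $\delta_k$ is its height above this line.

\section{The main result}\label{Sec:main}

A clustering divides events, whereas $\chi_k$ concerns a division of variables. Given a $k$-clustering with $k\le d$, we pass from one to the other as follows.
\begin{enumerate}
\item Assign the variable $j$ to a cluster $i$ with $p_i>0$ that maximizes
\begin{equation}\label{Eq:rule}
\mu_{ij}-\frac1{2d\,p_i}=\frac{2a_j(B_i)-1}{2H(B_i)} .
\end{equation}
\item If fewer than $k$ non-empty groups result, split groups arbitrarily until there are $k$.
\end{enumerate}
We call the outcome an \emph{induced partition}. Step 1 assigns $j$ to cluster $i$ whenever $a_j(B_i)>1/2$.

\begin{theorem}\label{Th:main}
Let $H$ be any measure on $\Sp$ that satisfies \eqref{Eq:standard}, and let $1\le k\le d$.
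\begin{itemize}
\item[a)] We have $\chi_k/4\le\delta_k\le2\chi_k$.
\item[b)] If $I_1,\dots,I_k$ is induced by a $k$-clustering $\cB$, then $\sum_i\chi(I_i)\le4\,\delta(\cB)$. If $\cB$ is optimal, then
\[
\sum_{i=1}^k\chi(I_i)\le8\,\chi_k .
\]
\item[c)] If $B$ is a Borel set with $\delta(B)<1/2$, then $J(B):=\{j:a_j(B)>1/2\}$ is non-empty and $\chi(J(B))\le2\delta(B)/(1-2\delta(B))$.
\end{itemize}
\end{theorem}

\begin{remark}
The first bound in b) and the bound in c) hold for any clustering, for instance a local optimum found by Lloyd's algorithm, and they can be evaluated from the centers and weights alone. Part c) is useful when only some of the clusters are sharp. The block model of \citet{FI23} is the boundary case $\chi_k=0$. There the theorem says that every optimal clustering induces $k$ asymptotically independent groups, whatever their sizes and internal structure.
\end{remark}

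The proof rests on three inequalities which will be used again later. The first two come from one averaging argument, applied once to events and once to variables.

\begin{lemma}\label{Lem:dual}
\begin{itemize}
\item[a)] If $I_1,\dots,I_k$ are disjoint non-empty subsets of $V$, then $\delta_k\le4\sum_i\varphi(I_i)$. If they form a partition, then $\delta_k\le2\sum_i\varphi(I_i)$.
\item[b)] If $I_1,\dots,I_k$ is induced by $\cB$, then $\sum_i\varphi(I_i)\le2\delta(\cB)$.
\item[c)] For every Borel set $B$ and $J=J(B)$ we have $|J|\le2H(B)$ and
\[
\partial J\le\int\min\{\bw(J),\bw(J^c)\}\,H(d\bw)\le\|\ba(B)-\one_J\|_1\le2Q(B).
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Suppose first that the sets form a partition, and take the points $\one_{I_i}/|I_i|$ as centers. The squared distance from $\bw$ to the $i$th center is $\|\bw\|_2^2-(2\bw(I_i)-1)/|I_i|$. The smallest of these numbers is at most their average with weights $\bw(I_i)$. Using $\int\bw(I)\,dH=|I|$ and $\int\bw(I)^2\,dH=|I|(1-\varphi(I))$, we get
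\[
d\,W_k\le\operatorname{tr}\Gamma-\sum_{i=1}^k\frac1{|I_i|}\int\bw(I_i)\big(2\bw(I_i)-1\big)\,dH=\operatorname{tr}\Gamma-k+2\sum_{i=1}^k\varphi(I_i).
\]
By Lemma~\ref{Lem:cost} this is the claim. For general disjoint sets, let $I_k$ be a largest one and replace it by the complement $I_k'$ of the union of the others. Then $\partial I_k'\le\sum_{i<k}\partial I_i$ and $|I_k'|\ge|I_i|$ for all $i$. Hence $\varphi(I_k')\le\sum_{i<k}\varphi(I_i)$, and the first case applies.

b) Let $I_i$ for the moment denote the groups after step 1. If $I_i\ne\emptyset$, then
\[
0\le|I_i|\int\Big(\frac{\bw(I_i)}{|I_i|}-\frac{1_{B_i}(\bw)}{H(B_i)}\Big)^2dH=1-\varphi(I_i)-\sum_{j\in I_i}\frac{2a_j(B_i)-1}{H(B_i)} .
\]
Sum over $i$ and, for each $j$, bound the maximum in \eqref{Eq:rule} from below by the average with weights $a_j(B_i)$. This gives
\[
\sum_{i:\,I_i\neq\emptyset}(1-\varphi(I_i))\ge\sum_{i:\,p_i>0}\sum_{j\in V}\frac{a_j(B_i)(2a_j(B_i)-1)}{H(B_i)}=\sum_{i:\,p_i>0}(1-2\delta(B_i))\ge k-2\delta(\cB).
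\]
Step 2 does not decrease the left-hand side, because $1-\varphi(I)=\int\bw(I)^2/|I|\,dH$ and $(x+y)^2/(s+t)\le x^2/s+y^2/t$ for $s,t>0$. After step 2 the left-hand side equals $k-\sum_i\varphi(I_i)$.

c) The bound on $|J|$ holds because the loadings sum to $H(B)$. The first inequality in the display holds pointwise. For the others, note that the integral is at most
\[
\int_{B^c}\bw(J)\,dH+\int_B\bw(J^c)\,dH=\|\ba(B)-\one_J\|_1=\sum_j\min\{a_j(B),1-a_j(B)\}\le2Q(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}]
By \eqref{Eq:phichi}, Lemma~\ref{Lem:dual}\,a) gives $\delta_k\le2\chi_k$ and Lemma~\ref{Lem:dual}\,b) gives $\sum_i\chi(I_i)\le4\delta(\cB)$. For an optimal clustering it follows that $\chi_k\le\sum_i\chi(I_i)\le4\delta_k\le8\chi_k$. This proves a) and b). For c), write $J=J(B)$. Lemma~\ref{Lem:dual}\,c) shows that $|J|\ge H(B)-2Q(B)>0$ and $|J|\chi(J)\le2Q(B)$.
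\end{proof}

\section{Application to the choice of $k$ and to classification}\label{Sec:elbow}

By Theorem~\ref{Th:main}, the rescaled elbow plot stays close to the line of slope $-1$ as long as the variables can be divided into $k$ nearly independent groups. We now show that an abrupt departure from this line identifies the groups.

Let $K<d$ and let $I_1,\dots,I_K$ be disjoint non-empty subsets of $V$. They need not cover $V$; the remaining variables may take part in the extremes of several groups. Call a non-empty set $J\subset V$ a \emph{minority} if $|J\cap I_i|\le|I_i|/2$ for all $i$. Minorities exist because $K<d$. The \emph{cohesion} of $I_1,\dots,I_K$ is
\[
\gamma:=\min\{\varphi(J):J\text{ is a minority}\}\in[0,1].
\]
It can be bounded away from zero while all pairwise tail dependence coefficients tend to zero, see Section~\ref{Sub:overlap}. The events \emph{dominated} by group $i$ are those in
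\[
R_i:=\{\bw\in\Sp:\bw(I_i)\ge3/4\}.
\]

\begin{theorem}\label{Th:elbow}
Let $H$ satisfy \eqref{Eq:standard}, let $I_1,\dots,I_K$ be as above, and suppose that
\begin{equation}\label{Eq:leaksum}
\sum_{i=1}^K\varphi(I_i)\le\varepsilon .
\end{equation}
\begin{itemize}
\item[a)] We have $\delta_K\le4\varepsilon$ and $\gamma/4-\varepsilon\le\delta_{K+1}\le16\gamma+24\varepsilon$.
\item[b)] If $\gamma>0$, every $K$-clustering with $\delta(\cB)+\varepsilon\le\gamma/8$ can be labeled so that
\[
\|\ba(B_i)-\one_{I_i}\|_1\le\frac{8(\delta(\cB)+\varepsilon)}{\gamma}\,|I_i|,\qquad i=1,\dots,K .
\]
\item[c)] Suppose that $\gamma>0$, that $\varepsilon\le\gamma/400$, and that also
\begin{equation}\label{Eq:leakmax}
\Gamma(\{j\},I_i^c)\le\varepsilon\qquad\text{for all $i$ and all }j\in I_i .
\end{equation}
Then every optimal $K$-clustering can be labeled so that $H(R_i\setminus B_i)=0$ for all $i$. Moreover, $a_j(B_i)\ge1-4\varepsilon$ for all $j\in I_i$, so that \eqref{Eq:rule} assigns every variable of $I_i$ to cluster $i$.
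\end{itemize}
\end{theorem}

Part a) shows that nearly independent cohesive groups produce an elbow. The converse requires no assumption other than the shape of the plot.

\begin{corollary}\label{Cor:elbow}
If $K<d$ and $\delta_{K+1}>480\,\delta_K$, there is a partition $I_1,\dots,I_K$ of $V$ with $\sum_i\varphi(I_i)\le2\delta_K$ and cohesion at least $\delta_{K+1}/20$. Every optimal $K$-clustering can be labeled so that $\|\ba(B_i)-\one_{I_i}\|_1\le480\,(\delta_K/\delta_{K+1})\,|I_i|$ for all $i$.
\end{corollary}

\begin{proof}
Take a partition induced by an optimal clustering. By Lemma~\ref{Lem:dual}\,b) it satisfies \eqref{Eq:leaksum} with $\varepsilon=2\delta_K$. Theorem~\ref{Th:elbow}\,a) gives $\gamma\ge(\delta_{K+1}-48\delta_K)/16\ge\delta_{K+1}/20$. Then $\delta_K+\varepsilon=3\delta_K\le\gamma/8$, and b) applies.
\end{proof}

\begin{remark}
These results suggest plotting $\delta_k$ in place of $W_k$. The separation condition of \citet{Ostrovsky12}, that $W_K/W_{K-1}$ be small, is of little use here, since $W_{K-1}-W_K\le1/d$ while $W_K$ can be of order one. For graphs, structural consequences of a gap between consecutive expansion constants or eigenvalues were obtained by \citet{OGT14} and \citet{Peng17}, and a) and b) are in that spirit. The proof of c) uses an expansion move in the sense of \citet{Boykov01}. We have not optimized the constants.
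\end{remark}

\begin{proof}[Proof of Theorem \ref{Th:elbow}]
The bound $\delta_K\le4\varepsilon$ is Lemma~\ref{Lem:dual}\,a). The rest is done in four steps.

\emph{Step 1: a minority yields one more group.}
Let $J$ be a minority. Call $I_i$ small if $|I_i|\le|J|$ and large otherwise, and let $T$ be the union of the small sets. By \eqref{Eq:leaksum}, the values $\partial I_i$ of the small sets sum to at most $\varepsilon|J|$.

Suppose that $|J\cap T|>|J|/2$, and put $J_i=J\cap I_i$. Since $\partial J_i\le\Gamma(J_i,J^c)+\partial I_i$, the sum of $\partial J_i$ over the small sets is at most $(\varphi(J)+\varepsilon)|J|$. Hence $\varphi(J_i)\le2(\varphi(J)+\varepsilon)$ for some non-empty $J_i$. Replace this $I_i$ by the two sets $J_i$ and $I_i\setminus J_i$. As $|I_i\setminus J_i|\ge\max\{|I_i|/2,|J_i|\}$, we have $\varphi(I_i\setminus J_i)\le2\varphi(I_i)+\varphi(J_i)$. This gives $K+1$ disjoint non-empty sets whose $\varphi$-values sum to at most $2\varepsilon+2\varphi(J_i)\le6\varepsilon+4\varphi(J)$.

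Otherwise $|J\setminus T|\ge|J|/2$, and so $\varphi(J\setminus T)\le2(\varphi(J)+\varepsilon)$. Take the set $J\setminus T$, the small sets, and $I_i\setminus J$ for each large $I_i$. For the latter, $|I_i\setminus J|\ge|I_i|/2\ge|J|/2$ implies
\[
\varphi(I_i\setminus J)\le2\varphi(I_i)+2\,\Gamma(I_i\setminus J,J)/|J| .
\]
The $\varphi$-values of these $K+1$ disjoint non-empty sets therefore sum to at most $4\varepsilon+4\varphi(J)$.

In both cases Lemma~\ref{Lem:dual}\,a) gives $\delta_{K+1}\le24\varepsilon+16\varphi(J)$. This proves the upper bound in a). The lower bound is trivial if $\gamma=0$, so let $\gamma>0$ from now on.

\emph{Step 2: a cluster of small deficit is close to a union of groups.}
For a Borel set $B$, let $J=J(B)$ and let $U=U(B)$ be the union of those $I_i$ with $|J\cap I_i|>|I_i|/2$. Each of them has at most $2|J|$ elements, so $\partial U\le2\varepsilon|J|$. The set $J\triangle U$ is empty or a minority. With Lemma~\ref{Lem:dual}\,c) we obtain
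\[
\gamma\,|J\triangle U|\le\partial J+\partial U\le2Q(B)+4\varepsilon H(B).
\]
Since $\|\ba(B)-\one_J\|_1\le2Q(B)$ and $\gamma\le1$, it follows that
\begin{equation}\label{Eq:coarse}
\|\ba(B)-\one_{U(B)}\|_1\le\frac{4(\delta(B)+\varepsilon)}{\gamma}\,H(B).
\end{equation}
In particular, $U(B)=\emptyset$ implies $\delta(B)\ge\gamma/4-\varepsilon$; for null sets this holds by convention.

Disjoint clusters have disjoint sets $J(B)$, and hence disjoint sets $U(B)$. Among $K+1$ clusters one must therefore have $U(B)=\emptyset$, which completes a). Under the assumption of b), all $K$ sets $U(B_i)$ are non-empty, so that $U(B_i)=I_i$ after relabeling. The right-hand side of \eqref{Eq:coarse} is then at most $H(B_i)/2$. Thus $H(B_i)\le2|I_i|$, and b) follows from \eqref{Eq:coarse}.

\emph{Step 3: the gain from removing a part of $R_i$.}
Assume the conditions of c). Fix $i$ and write $I=I_i$, $R=R_i$ and $\kappa=\gamma/50$. We claim that
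\begin{equation}\label{Eq:gain}
Q(B\setminus R)\le Q(B)-\kappa H(B\cap R)\qquad\text{whenever }H(B\cap R)\le|I|/4 .
\end{equation}
By \eqref{Eq:leakmax} and Markov's inequality,
\begin{equation}\label{Eq:markov}
1-a_j(R_h)\le4\varepsilon\qquad\text{for all $h$ and all }j\in I_h .
\end{equation}
Put $D=B\cap R$, $\bx=\ba(D)$, $J=J(D)$ and $Q_I=\sum_{j\in I}x_j(1-x_j)$. We have $|J|\le2H(D)\le|I|/2$. The sets $R_h$ are disjoint, so by \eqref{Eq:markov} the set $J$ does not meet any $I_h$ with $h\ne i$. It is thus empty or a minority, and Lemma~\ref{Lem:dual}\,c) gives
\begin{equation}\label{Eq:iso}
H(D)\le|J|+2Q(D)\le\partial J/\gamma+2Q(D)\le4Q(D)/\gamma .
\end{equation}
Next we bound the loadings of $D$ outside $I$. On $R$ we have $\bw(I)\ge3/4$ and $\bw(I^c)\le1/4$, hence
\[
\bw(I^c)\le\tfrac43\,\bw(I^c)\,\bw(I)\le\tfrac43\,\bw(I^c)\,\bw(I\cap J)+\tfrac13\,\bw(I\setminus J).
\]
Integrate over $D$. Using \eqref{Eq:leakmax}, $|J|\le 2H(D)$, and $x_j\le2x_j(1-x_j)$ for $j\notin J$, we find
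\begin{equation}\label{Eq:outside}
\bx(I^c)\le\tfrac83\,\varepsilon H(D)+\tfrac23\,Q_I,\qquad\text{and so}\qquad Q(D)\le Q_I+\bx(I^c)\le\tfrac83\,\varepsilon H(D)+\tfrac53\,Q_I .
\end{equation}
A direct computation shows that $Q(R\setminus D)-Q(R)=\sum_jx_j(2a_j(R)-1-x_j)$. By \eqref{Eq:markov}, a term with $j\in I$ is at least $x_j(1-x_j)-8\varepsilon x_j$. Any other term is at least $-x_j$, because $x_j\le a_j(R)$. Together with \eqref{Eq:outside} and \eqref{Eq:iso} this yields
\begin{align*}
Q(R\setminus D)-Q(R)&\ge\tfrac13\,Q_I-\tfrac{32}3\,\varepsilon H(D)\ge\tfrac15\,Q(D)-12\varepsilon H(D)\\
&\ge\Big(\frac\gamma{20}-12\varepsilon\Big)H(D)\ge\kappa H(D).
\end{align*}
The claim \eqref{Eq:gain} now follows from $R\setminus D=R\setminus B$ and the identity
\[
Q(B)+Q(R)-Q(B\setminus R)-Q(R\setminus B)=2\big\langle\ba(B\cap R),\ba(B^c\cap R^c)\big\rangle\ge0 .
\]

\emph{Step 4: the expansion move.}
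Let $\cB$ be optimal. Then $\delta(\cB)\le4\varepsilon<\kappa$, and b) gives a labeling with $\|\ba(B_i)-\one_{I_i}\|_1\le|I_i|/10$ for all $i$. Fix $i$. We have
\[
H(R_i\setminus B_i)\le\frac43\int_{B_i^c}\bw(I_i)\,dH\le\frac43\|\ba(B_i)-\one_{I_i}\|_1\le|I_i|/4 .
\]
Therefore \eqref{Eq:gain} applies to $B_i^c$ and to every $B_h$ with $h\neq i$. Define a new clustering by $B_i'=B_i\cup R_i$ and $B_h'=B_h\setminus R_i$ for $h\ne i$. For $h\ne i$ we have $H(B_h)>0$ and $\delta(B_h)<\kappa$, so
\[
0\le Q(B_h')\le\delta(B_h)H(B_h)-\kappa H(B_h\cap R_i)\le\delta(B_h)H(B_h').
\]
The third expression would be negative if $H(B_h')$ were zero. Hence $H(B_h')>0$ and $\delta(B_h')\le\delta(B_h)$. For cluster $i$ we have $H(B_i')\ge H(B_i)$ and
\[
Q(B_i')=Q(B_i^c\setminus R_i)\le Q(B_i)-\kappa H(R_i\setminus B_i).
\]
If $H(R_i\setminus B_i)$ were positive, the new clustering would have a strictly smaller deficit. Thus $H(R_i\setminus B_i)=0$, and the bound on the loadings follows from \eqref{Eq:markov}.
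\end{proof}

\section{Estimation from ranks}\label{Sec:ranks}

Let $\bX^1,\dots,\bX^n$ be i.i.d.\ copies of a vector $\bX$ as in Section~\ref{Sub:MEVT}. Let $\rho_j^t$ be the rank of $X_j^t$ among $X_j^1,\dots,X_j^n$, counted from the top. As in \citet{JW20} we put $\hat Y_j^t=n/\rho_j^t$, and we write $\hat\bT^t=\hat\bY^t/\|\hat\bY^t\|_1$.

The definition of $\delta_k$ magnifies errors in $W_k$ by a factor $d$, so the usual consistency argument is not enough in high dimensions. We use two modifications of the empirical spectral measure. First, for integers $1\le r<l\le n$ we retain the observations in
\[
\mathcal T=\{t:\ n/l<\|\hat\bY^t\|_1\le n/r\}.
\]
The upper limit removes the few observations whose ranks are too coarse to determine an angle; a similar truncation appears in \citet{Clemencon23}. Second, we enforce \eqref{Eq:standard} by adding mass at the vertices $\be_j$ of the simplex, which creates no dependence. Put
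\[
s_j=\frac1l\sum_{t\in\mathcal T}\hat\Theta_j^t,\qquad s=\max_js_j,
\]
and let $\hat H$ place mass $1/(ls)$ on each $\hat\bT^t$, $t\in\mathcal T$, and mass $1-s_j/s$ on each $\be_j$. If $\mathcal T$ is empty, let $\hat H$ place unit mass on each vertex. Then $\hat H$ satisfies \eqref{Eq:standard}, and clustering it is an ordinary weighted $k$-means problem. A hat will mark quantities computed from $\hat H$.

The threshold bias is measured by
\[
b:=\sup_{v\ge n/(2l)}\ \max_{j}\sum_{j'}|\Gamma^{v}_{jj'}-\Gamma_{jj'}|,\qquad\text{where }\Gamma^v:=v\,E\big[\bT\bT^\top1_{\{\|\bY\|_1>v\}}\big].
\]
For a fixed distribution, \eqref{Eq:RV} implies that $b\to0$ as $n/l\to\infty$.

\begin{theorem}\label{Th:ranks}
There are absolute constants $c,C>0$ such that the following holds. Let $\alpha\in(0,1)$, $L=\log(d/\alpha)$, $r\ge CL$ and $Cr\le l\le n$, and put $\eta=b+L/l$. With probability at least $1-\alpha$, statements a) and b) hold simultaneously for all $k\le d$.
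\begin{itemize}
\item[a)] $\chi_k/5-Ck\eta\le\hat\delta_k\le3\chi_k+Ck\eta$.
\item[b)] If $\hat I_1,\dots,\hat I_k$ is induced by a $k$-clustering $\cB$ of $\hat H$, then $\sum_i\chi(\hat I_i)\le5\hat\delta(\cB)+Ck\eta$. If $\cB$ is optimal for $\hat H$, then
\[
\sum_{i=1}^k\chi(\hat I_i)\le9\,\chi_k+Ck\Big(b+\frac{\log(d/\alpha)}{l}\Big).
\]
\item[c)] Let $K<d$ and let $I_1,\dots,I_K$ be fixed disjoint non-empty sets with cohesion $\gamma$ that satisfy \eqref{Eq:leaksum} and \eqref{Eq:leakmax}. Suppose that $\varepsilon+Kb+L/l\le c\gamma$. Then, with probability at least $1-\alpha$,
\[
\hat\delta_K\le\min\{C(\varepsilon+Kb+L/l),\ \gamma/200\},\qquad\hat\delta_{K+1}\ge\gamma/10,
\]
and every optimal $K$-clustering of $\hat H$ can be labeled so that, for all $i$, we have $I_i\subset\hat I_i$ and $B_i$ contains every retained angle that lies in $R_i$. If the $I_i$ form a partition, it is recovered exactly.
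\end{itemize}
\end{theorem}

\begin{remark}
No smoothness of $H$ and no uniqueness of the centers is required. The logarithmic dependence on $d$ concerns $l$, the effective number of exceedances per variable. It does not concern $n$: the entries of $\Gamma^v$ sum to at most $v$, so $b\ge1-n/(2ld)$, and a small bias requires $n/l$ to be at least of order $d$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Th:ranks}]
Fix $\lambda=(9/8)^{1/28}$ and put $u=n/l$. Below, $c'$ and $C'$ are positive absolute constants that may change from line to line. We may assume that $\eta$ is smaller than a suitable absolute constant. Indeed, otherwise a) and b) are trivial for large $C$, since $\chi\le1$ and $\hat\delta_k\le k$, and the assumption of c) fails for small $c$. We use Bernstein's inequality in the following form: if $Z$ is a sum of independent $[0,1]$-valued variables and $x>0$, then
\begin{equation}\label{Eq:bernstein}
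P(Z>\lambda EZ+C'x)\le e^{-x},\qquad P(Z<\lambda^{-1}EZ-C'x)\le e^{-x}.
\end{equation}

\emph{Step 1: removing the ranks.}
For each $j$ the variables $1/Y_j^t$ are i.i.d.\ uniform. By the binomial Chernoff bounds, the $q$th smallest of them lies outside $[q/(\lambda n),\lambda q/n]$ with probability at most $2e^{-c'q}$. Sum over $j\in V$ and $q\ge r$. If $C$ is large, then with probability at least $1-\alpha/2$ none of these events occurs. In that case
\[
\rho_j^t\ge r\ \Longrightarrow\ \lambda^{-1}\le\hat Y_j^t/Y_j^t\le\lambda,\qquad\qquad Y_j^t\le n/(\lambda r)\ \Longrightarrow\ \rho_j^t\ge r .
\]
All ranks of an observation in $\mathcal T$ are at least $r$. Consequently $\lambda^{-2}\le\hat\Theta_j^t/\Theta_j^t\le\lambda^2$ for $t\in\mathcal T$, and
\[
\mathcal T^-:=\{t:\lambda u<\|\bY^t\|_1\le n/(\lambda r)\}\ \subset\ \mathcal T\ \subset\ \mathcal T^+:=\{t:\|\bY^t\|_1>u/\lambda\}.
\]
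Put $\tilde\Gamma=l^{-1}\sum_{t\in\mathcal T}\hat\bT^t(\hat\bT^t)^\top$ and $\Gamma^\pm=l^{-1}\sum_{t\in\mathcal T^\pm}\bT^t(\bT^t)^\top$. We have shown that, entry by entry,
\begin{equation}\label{Eq:sandwich}
\lambda^{-4}\,\Gamma^-\le\tilde\Gamma\le\lambda^4\,\Gamma^+ .
\end{equation}

\emph{Step 2: all cuts at once.}
The matrices $\Gamma^\pm$ are sums of independent terms, with
\[
E\Gamma^+=\lambda\Gamma^{u/\lambda},\qquad E\Gamma^-=\lambda^{-1}\Gamma^{\lambda u}-(\lambda r/l)\,\Gamma^{n/(\lambda r)} .
\]
For large $C$ we have $\lambda r/l\le\lambda^{-1}-\lambda^{-2}$. Hence, for all $J,J'\subset V$,
\[
E\Gamma^+(J,J')\le\lambda\Gamma(J,J')+2b|J|,\qquad E\Gamma^-(J,J')\ge\lambda^{-2}\Gamma(J,J')-2b|J| .
\]
Let $L'=\log(20d/\alpha)\le6L$, and apply \eqref{Eq:bernstein} to $l\,\Gamma^\pm(J,J')$ with $x=|J|L'$. In combination with \eqref{Eq:sandwich} we get
\begin{equation}\label{Eq:pairs}
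\lambda^{-7}\Gamma(J,J')-C'\eta|J|\le\tilde\Gamma(J,J')\le\lambda^6\Gamma(J,J')+C'\eta|J|,
\end{equation}
up to an additional failure probability of $2e^{-|J|L'}$. We use this for all pairs $(J,J^c)$ with $J\neq\emptyset$ and all pairs $(\{j\},V)$, and in part c) also for the pairs $(\{j\},I_i^c)$ with $j\in I_i$. Since $\sum_{J\ne\emptyset}e^{-|J|L'}\le e^{\alpha/20}-1$, these failure probabilities sum to less than $2\alpha/5$.

As $s_j=\tilde\Gamma(\{j\},V)$ and $\eta$ is small, \eqref{Eq:pairs} gives $\lambda^{-8}\le s\le\lambda^7$. The matrices $\hat\Gamma$ and $\tilde\Gamma/s$ agree off the diagonal. Therefore
\begin{equation}\label{Eq:uniform}
\hat\varphi(J)\le\lambda^{14}\varphi(J)+C'\eta\quad\text{and}\quad\varphi(J)\le\lambda^{14}\hat\varphi(J)+C'\eta\qquad\text{for all }J\ne\emptyset .
\end{equation}

\emph{Step 3: conclusion.}
Apply Lemma~\ref{Lem:dual} to $\hat H$, in part a) with a partition that attains $\chi_k$. By \eqref{Eq:uniform} and \eqref{Eq:phichi},
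\[
\hat\delta_k\le2\lambda^{14}\chi_k+C'k\eta,\qquad\chi_k\le\sum_i\chi(\hat I_i)\le4\lambda^{14}\hat\delta(\cB)+C'k\eta .
\]
Since $\lambda^{14}<5/4$ and $8\lambda^{28}=9$, this proves a) and b).

For c), note that $\sum_i\bT(I_i)\bT(I_i^c)/|I_i|\le1$. We may thus apply \eqref{Eq:bernstein} with $x=L'$ to the single variable $l\sum_i\Gamma^+(I_i,I_i^c)/|I_i|$, whose mean is at most $l(\lambda\varepsilon+2Kb)$. This costs a further probability of at most $\alpha/40$. Together with \eqref{Eq:sandwich} and \eqref{Eq:pairs}, it shows that $\hat H$ satisfies \eqref{Eq:leaksum} and \eqref{Eq:leakmax} with $\hat\varepsilon=C'(\varepsilon+Kb+L/l)$. If $c$ is small, then $\hat\varepsilon\le\gamma/800$, and $\hat\gamma\ge\gamma/2$ by \eqref{Eq:uniform}. All assertions now follow from Theorem~\ref{Th:elbow} applied to $\hat H$, because every retained angle is an atom of $\hat H$.
\end{proof}

The next result shows that, for $2\le k\le\sqrt d$, neither the remainder $k\log(d)/l$ in b) nor the requirement $l\gtrsim\log(d)/\gamma$ in c) can be improved by more than a constant factor. This holds even with known margins and exactly independent groups.

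\begin{theorem}\label{Th:lower}
Let $d\ge256$, $2\le k\le\sqrt d$, $l\ge1$ and $b_0>0$, and put $\beta=\min\{1/2,\ \log(d)/(104\,l)\}$. For all sufficiently large $n$ there is a finite family of distributions with standard Pareto margins such that the following holds. Each member satisfies \eqref{Eq:RV} with $b\le b_0$ and has a partition into $k$ asymptotically independent groups with cohesion at least $\beta/4$. Every estimator $\hat I_1,\dots,\hat I_k$ of a partition into $k$ non-empty groups, based on all $n$ observations, satisfies
\[
\max\ E\sum_{i=1}^k\chi(\hat I_i)\ge\frac{(k-1)\beta}8\qquad\text{and}\qquad\min\ P(\text{the partition is recovered})\le\frac12,
\]
where the maximum and the minimum are taken over the family.
\end{theorem}

\begin{proof}
Put $m=k-1$, $N=d-m$, $p=4l/n$ and $q=p\beta/(N-1)$, and let $n$ be so large that $dp\le1/2$. The family is indexed by the sets $M\subset V$ of size $m$. To generate one observation, first draw an active set $A$. Each pair in $M^c$ is drawn with probability $q$, each singleton in $M^c$ with probability $p(1-\beta)$, and each singleton in $M$ with probability $p$; otherwise $A=\emptyset$. Given $A$, let the $U_j$ with $j\in A$ be equal to one uniform variable on $(0,p)$, and let the other $U_j$ be independent and uniform on $(p,1)$. Every $j$ is active with probability $p$, so $X_j=Y_j=1/U_j$ is standard Pareto.

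The inactive coordinates are bounded. Hence \eqref{Eq:RV} holds, and $H$ puts mass $|A|P(A)/p$ on $\one_A/|A|$ for each $A\neq\emptyset$. The singletons of $M$ and the set $M^c$ are $k$ asymptotically independent groups. For a non-empty set $J$ with $x=|J\setminus M|$,
\begin{equation}\label{Eq:chilower}
\chi(J)=2\varphi(J)=\frac{\beta\,x(N-x)}{(N-1)|J|}.
\end{equation}
A minority has $x=|J|\le N/2$, so the cohesion is at least $\beta/4$.

We check that $b\to0$ as $n\to\infty$, with $d$ and $l$ fixed. Let $v\ge n/(2l)=2/p$. If $A=\emptyset$, all coordinates are at most $v/2$, and $\|\bY\|_1>v$ requires two of them to exceed $v/(2d)$. This has probability $O(v^{-2})$ and contributes $O(p)$ to $\Gamma^v$. If $A\ne\emptyset$, then $p\bY=Z\one_A+\boldsymbol\xi$, where $Z$ is standard Pareto and independent of $\boldsymbol\xi\in[0,1]^d$, and $\boldsymbol\xi\to0$ in probability. With $z=pv\ge2$, the quantity $zP(|A|Z+\|\boldsymbol\xi\|_1>z\mid\boldsymbol\xi)$ is bounded and tends to $|A|$ as $\boldsymbol\xi\to0$, uniformly in $z$. The angle tends to $\one_A/|A|$, uniformly in $Z$. Thus $\Gamma^v\to\Gamma$ uniformly in $v\ge2/p$.

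Define a reference law $P_0$ by the same construction, but with probability $q$ for every pair and $p(1-\beta)$ for every singleton. The Kullback--Leibler divergence of the law $P_M$ of one observation from $P_0$ is
\[
\sum_A\Big(P_M(A)\log\frac{P_M(A)}{P_0(A)}-P_M(A)+P_0(A)\Big).
\]
The pairs meeting $M$ contribute at most $m(d-1)q\le2mp\beta$. The singletons in $M$ contribute $mp(-\log(1-\beta)-\beta)\le mp\beta$, and the empty set contributes $O(p^2)$. For large $n$, the divergence for the whole sample is therefore at most $13ml\beta\le m\log(d)/8$.

Now draw $M$ uniformly. Label the estimated groups so that $\hat I_k$ is a largest one, and form $\hat M$ by picking one element uniformly from each of $\hat I_1,\dots,\hat I_m$. If the sample comes from $P_0$, then $\hat M$ is independent of $M$. A given set of $i$ elements lies in $M$ with probability at most $(m/d)^i$, so
\[
E_0\big[(d/m)^{|\hat M\cap M|}\big]\le\sum_{i=0}^m\binom mi(d/m)^i(m/d)^i=2^m .
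\]
The variational inequality $Ef\le\mathrm{KL}+\log E_0e^f$, see \citet{BLM13}, Chapter~4, gives
\[
E|\hat M\cap M|\le\frac{m\log(d)/8+m\log2}{\log(d/m)}\le\frac m2,
\]
where we used $m\le\sqrt d$ and $d\ge2^8$. Exact recovery implies $\hat M=M$, so its probability, averaged over $M$, is at most $1/2$. For $i\le m$ we have $|\hat I_i|\le d/2\le N-d/4$, and \eqref{Eq:chilower} gives $\chi(\hat I_i)\ge(\beta/4)\,|\hat I_i\setminus M|/|\hat I_i|$. Hence $E\sum_i\chi(\hat I_i)\ge(\beta/4)\,E|\hat M\setminus M|\ge m\beta/8$.
\end{proof}

\section{Max-linear examples}\label{Sec:examples}

A max-linear model with factors $\ba_1,\dots,\ba_q\in[0,1]^d$ that sum to $\one_V$ corresponds to the measure $H$ with mass $\|\ba_i\|_1$ at $\ba_i/\|\ba_i\|_1$. The vector $\ba(B)$ is then the sum of the factors whose directions lie in $B$.

\subsection{Spherical $k$-means}

\citet{FI23} show, by perturbing asymptotic independence, that spherical $k$-means can miss independent groups. The failure persists under strong dependence. Let $d=2N+1$, with $V$ consisting of two sets $I,I'$ of size $N$ and the element $d$, and take the factors
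\[
\ba_1=\tfrac34\one_I+\tfrac14\one_{I'},\qquad\ba_2=\tfrac14\one_I+\tfrac34\one_{I'},\qquad\ba_3=\be_d .
\]
Any two of the first $2N$ variables have a tail dependence coefficient of at least $1/2$, and the last variable is independent of them. Thus $\chi_2=0$, and by Theorem~\ref{Th:main} an optimal $2$-clustering on the simplex isolates the last variable.

Spherical $k$-means with the Euclidean norm maximizes $\sum_i\|\ba(B_i)\|_2$. Isolating $\ba_3$ gives the value $\sqrt{2N}+1$, while separating $\ba_1$ from $\ba_2$ gives more than $\sqrt{5N/2}$. For $N\ge36$ the latter is larger. The centers then point to a split between $I$ and $I'$, although $\chi(I)=\chi(I')=1/2$.

\subsection{Eigenvalues}

The leading eigenvalues of $\Gamma$ cannot take the place of $\delta_k$ in Theorem~\ref{Th:main}\,a). Let $d\ge4$ be even, and consider the moving maximum model with factors $(\be_j+\be_{j+1})/2$, indices taken modulo $d$. Every proper non-empty subset satisfies $\chi(I)\ge1/|I|$, with equality for arcs, so $\chi_2=4/d$. The two largest eigenvalues of $\Gamma$ are $1$ and $1-t$, where $t=\sin^2(\pi/d)$.

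The model with factors $(1-t)\one_I$, $(1-t)\one_{I^c}$ and $t\one_V$, where $|I|=d/2$, has the same two largest eigenvalues. But here $\chi(I)=\chi(I^c)=t$, so that $\chi_2\le2\pi^2/d^2$. The two values of $\chi_2$ differ by a factor of order at least $d$.

\subsection{Overlapping groups with weak pairwise dependence}\label{Sub:overlap}

Let $V$ be the disjoint union of sets $I_0,I_1,I_2$ of sizes $N_0\ge1$ and $N_1,N_2\ge5N_0$. We identify a set $A$ of four variables with the point $\one_A/4$. For $i=1,2$, let $H_i$ spread mass $2N_0$ evenly over the sets with three elements in $I_i$ and one in $I_0$, and mass $N_i-3N_0/2$ evenly over the four-element subsets of $I_i$. Then $H=H_1+H_2$ satisfies \eqref{Eq:standard}. It is carried by the two overlapping faces spanned by $I_1\cup I_0$ and $I_2\cup I_0$.

For $j\in I_i$ we have $\Gamma(\{j\},I_i^c)=3N_0/(8N_i)$. So $I_1,I_2$ satisfy \eqref{Eq:leaksum} and \eqref{Eq:leakmax} with $\varepsilon=3N_0/(4N_*)$, where $N_*=\min\{N_1,N_2\}$. For $j'\in I_i$ we have $\Gamma_{jj'}\ge1/(2N_i)$ if $j\in I_i\setminus\{j'\}$, and $\Gamma_{jj'}=3/(8N_i)$ if $j\in I_0$. It follows that $\gamma\ge1/4$. Once $N_*\ge1200N_0$, Theorem~\ref{Th:elbow}\,c) shows that every optimal $2$-clustering separates the atoms of $H_1$ from those of $H_2$. Its loadings are $\one_{I_i}+\frac12\one_{I_0}$, so the supports of the centers are exactly the two faces.

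In this model all pairwise tail dependence coefficients are at most $3/(N_*-1)$. The angles are also far from concentrated around the centers, since $W_2\ge1/4-2/d$. Nevertheless, if $N_0/N_*$ and $b$ are below an absolute constant, Theorem~\ref{Th:ranks}\,c) separates $I_1$ from $I_2$ without error, with high probability, for $l$ of order $\log d$.

\begin{thebibliography}{99}

\bibitem[Avella Medina et al.(2024)]{Avella24}
M.~Avella Medina, R.~A. Davis and G.~Samorodnitsky. Spectral learning of multivariate extremes. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2111.07799.

\bibitem[Beirlant et al.(2004)]{Beirlant04}
J.~Beirlant, Y.~Goegebeur, J.~Segers and J.~Teugels. \emph{Statistics of Extremes: Theory and Applications}. Wiley, 2004.

\bibitem[Boucheron et al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Boulin and B\"ucher(2026)]{BB26}
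A.~Boulin and A.~B\"ucher. Dimension reduction in multivariate extremes via latent linear factor models. arXiv:2602.23143, 2026.

\bibitem[Boulin et al.(2023)]{Boulin23}
A.~Boulin, E.~Di Bernardino, T.~Lalo\"e and G.~Toulemonde. High-dimensional variable clustering based on maxima of a weakly dependent random process. arXiv:2302.00934, 2023.

\bibitem[Boykov et al.(2001)]{Boykov01}
Y.~Boykov, O.~Veksler and R.~Zabih. Fast approximate energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 23:1222--1239, 2001.

\bibitem[Chautru(2015)]{Chautru15}
E.~Chautru. Dimension reduction in multivariate extreme value analysis. \emph{Electron. J. Stat.}, 9:383--418, 2015.

\bibitem[Cl\'emen\c{c}on et al.(2023)]{Clemencon23}
S.~Cl\'emen\c{c}on, H.~Jalalzai, S.~Lhaut, A.~Sabourin and J.~Segers. Concentration bounds for the empirical angular measure with statistical learning applications. \emph{Bernoulli}, 29:2797--2827, 2023.

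\bibitem[Cooley and Thibaud(2019)]{Cooley19}
D.~Cooley and E.~Thibaud. Decompositions of dependence for high-dimensional extremes. \emph{Biometrika}, 106:587--604, 2019.

\bibitem[Deng et al.(2024)]{Deng24}
S.~Deng, H.~Tang and S.~Bai. On estimation and order selection for multivariate extremes via clustering. arXiv:2406.14535, 2024.

\bibitem[Dhillon(2001)]{Dhillon01}
I.~S. Dhillon. Co-clustering documents and words using bipartite spectral graph partitioning. In \emph{Proc. KDD}, 269--274, 2001.

\bibitem[Dhillon et al.(2004)]{Dhillon04}
I.~S. Dhillon, Y.~Guan and B.~Kulis. Kernel $k$-means, spectral clustering and normalized cuts. In \emph{Proc. KDD}, 551--556, 2004.

\bibitem[Engelke and Ivanovs(2021)]{Engelke21}
S.~Engelke and J.~Ivanovs. Sparse structures for multivariate extremes. \emph{Annu. Rev. Stat. Appl.}, 8:241--270, 2021.

\bibitem[Fomichov and Ivanovs(2023)]{FI23}
V.~Fomichov and J.~Ivanovs. Spherical clustering in detection of groups of concomitant extremes. \emph{Biometrika}, 110:135--153, 2023. arXiv:2010.12372.

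\bibitem[Goix et al.(2017)]{Goix17}
N.~Goix, A.~Sabourin and S.~Cl\'emen\c{c}on. Sparse representation of multivariate extremes with applications to anomaly detection. \emph{J. Multivariate Anal.}, 161:12--31, 2017.

\bibitem[Govaert(1995)]{Govaert95}
G.~Govaert. Simultaneous clustering of rows and columns. \emph{Control Cybernet.}, 24:437--458, 1995.

\bibitem[Jan{\ss}en and Wan(2020)]{JW20}
A.~Jan{\ss}en and P.~Wan. $k$-means clustering of extremes. \emph{Electron. J. Stat.}, 14:1211--1233, 2020. arXiv:1904.02970.

\bibitem[Ostrovsky et al.(2012)]{Ostrovsky12}
R.~Ostrovsky, Y.~Rabani, L.~J. Schulman and C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM}, 59(6), 2012.

\bibitem[Oveis Gharan and Trevisan(2014)]{OGT14}
S.~Oveis Gharan and L.~Trevisan. Partitioning into expanders. In \emph{Proc. SODA}, 1256--1266, 2014.

\bibitem[Peng et al.(2017)]{Peng17}
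R.~Peng, H.~Sun and L.~Zanetti. Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM J. Comput.}, 46:710--743, 2017.

\bibitem[Shi and Malik(2000)]{Shi00}
J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22:888--905, 2000.

\end{thebibliography}
\end{document}
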